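\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\rank}{rank}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Optimal Sizes of Rank-Preserving Sparse and Hadamard Sketches
for Hierarchically Semi-Separable Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yaniv et al.\ accelerate the construction of Hierarchically Semi-Separable (HSS)
matrices with the sparse Johnson--Lindenstrauss transform (SJLT) and the subsampled
randomized Hadamard transform (SRHT). Their range-finder bounds treat one block,
whereas the construction needs a single sketch to preserve the rank of every Hankel
block. We determine, up to absolute constants, how many columns this takes in exact
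arithmetic, for HSS rank $r$ and a balanced tree with $N$ leaves of size at least $r$.
For $2\le\alpha<r$, every oblivious sketching operator with at most $\alpha$ nonzeros
per row on average needs $\Omega(r+\alpha(Nr^{\alpha+1})^{1/\alpha^2})$ columns,
however its entries are correlated. Gaussian values on the SJLT pattern attain this
bound. The block SJLT itself needs $\Theta(r+\alpha(Nr^2)^{1/\alpha})$ columns. Its
exponent $1/\alpha$ can therefore be improved to $1/\alpha^2$, and no further. For
matrices of order $n$ with leaves of size at most $n^{1/4}$, the SRHT needs
$\Theta((r+\log n)\log n)$ columns, whether or not $n$ is a power of two. We also
give explicit banded matrices on which the adaptive construction has relative error
at least one with probability above $0.95$.
\end{abstract}

\section{Introduction}

Dense matrices from integral equations and sparse direct solvers often have
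off-diagonal blocks of low rank. The HSS format stores such a matrix through nested
bases on a binary tree. Martinsson's algorithm \cite{martinsson} obtains all of these
bases from the sketches $AR$ and $A^*R$, where $R\in\R^{n\times d}$ is random,
together with a small number of entries of $A$. Gorman et al.\ \cite{gorman} choose $d$
adaptively. When $A$ is dense and $R$ is Gaussian, forming the sketches is usually
the most expensive step.

Yaniv, Ghysels, Malik, Boateng and Li \cite{yaniv} reduce this cost with the SRHT and
with the SJLT, which has $\alpha$ random signs in each row. Their range-finder bound
for the SJLT \cite[Theorem 7]{yaniv} covers one block of rank $r$ with failure
probability $\delta$. It asks for $\alpha$ of order $\log^3(r/\delta)$ and $d$ of
order $r\log^6(r/\delta)$. Their experiments suggest that much less suffices, namely
$\alpha=4$ and $d=O(r)$. They also observe that the adaptive algorithm can be
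inaccurate with the SRHT. They suggest padding to a power of two as the cause, and
leave that case open.

We ask how far these guarantees can be improved for the HSS matrix as a whole. Any
range-finder bound, whatever its constant, implies that a block of rank at most $r$
keeps its rank under sketching. We find the number of columns at which all blocks do
so at once.

A single block is well understood. Cheung, Kwok and Lau \cite{ckl} preserve its rank
with $O(r)$ columns and two generic nonzeros per row, by reduction to bipartite
matching. Its conditioning under sparse sketches is studied in \cite{osnap} and more
recently in \cite{heidary,beretta,hrt}. In particular, Huang, Rudelson and Tikhomirov
\cite{hrt} show that standard sketches of constant sparsity and $O(r)$ columns cannot
keep the smallest singular value bounded below. The closest precedent for our exponent
$1/\alpha^2$ is Yeo's analysis of cuckoo hashing \cite{yeo}. With independent hash
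functions into disjoint tables of total size $O(r)$, matching one set of $r$ items
with failure probability $\delta$ takes
$\Theta(1+\sqrt{\log(1/\delta)/\log r})$ functions. For the SRHT, a coupon collector
example shows that one block can require $r\log r$ columns \cite{hmt,tropp}.

These lower bounds do not say whether a union bound over the tree is necessary. The
blocks cannot be chosen freely, since their row spaces are nested. The sketch can also
be designed for the tree, for instance by giving nearby rows different supports. Our
main lower bound shows that no such design gains more than a constant factor in $d$.

We prove the following, in the setting of Section~\ref{sec:prelim}.
\begin{itemize}
\item For $2\le\alpha<r$, we give a lower bound on $d$ for every oblivious sketching
operator with at most $\alpha n$ nonzeros (Theorem~\ref{thm:lower}). The arguments of
\cite{ckl,yeo} show that it is attained (Theorem~\ref{thm:upper}).
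\item For $\alpha,r\ge2$, we give matching bounds for the block SJLT
(Theorem~\ref{thm:sjlt}). For fixed $\alpha$, a number of columns polynomial in $N$ is
needed by any algorithm that combines this sketch with few entries of $A$
(Theorem~\ref{thm:any}).
\item For leaves of size at most $n^{1/4}$, we give matching bounds for the SRHT, with
or without padding (Theorem~\ref{thm:srht}). We also show that the adaptive algorithm
can fail with the SRHT at $n=512$, where there is no padding.
\end{itemize}

\begin{table}[ht]
\centering
\begin{tabular}{|l||l|l|}
\hline
Sketching operator & Order of $d$ & Restrictions\\
\hline
Dense Gaussian (classical) & $r$ & \\
Best with at most $\alpha n$ nonzeros & $r+\alpha(Nr^{\alpha+1})^{1/\alpha^2}$
  & $2\le\alpha<r$\\
Block SJLT & $r+\alpha(Nr^2)^{1/\alpha}$ & $\alpha,r\ge2$\\
SRHT & $(r+\log n)\log n$ & leaf size at most $n^{1/4}$\\
\hline
\end{tabular}
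\caption{Columns that are necessary and sufficient, up to absolute constants, to
preserve the ranks of all Hankel blocks of any fixed matrix of HSS rank at most $r$
with probability at least $1/2$.}
\label{tab:main}
\end{table}

Table~\ref{tab:main} collects the bounds. Section~\ref{sec:prelim} fixes the setting,
and Section~\ref{sec:stop} relates rank preservation to the adaptive algorithm.
Sections~\ref{sec:sparse}, \ref{sec:sjlt} and~\ref{sec:srht} treat general sparse
operators, the SJLT and the SRHT. Section~\ref{sec:examples} gives examples at
practical parameter values, and Section~\ref{sec:conc} concludes. Two longer lemmas
are proved in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, $A(I,J)$ for a submatrix and $e_j$ for a coordinate
vector. The norm $\|\cdot\|$ is the two-norm, $P_Y$ is the orthogonal projector onto
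the range of $Y$, and $\log$ is the natural logarithm. The letters $c$ and $C$ denote
positive absolute constants that may change between occurrences. Arithmetic is exact.
Sketching operators are \emph{oblivious}: their distribution may depend on the tree
and on $r$, but not on $A$.

\subsection{Background on HSS Matrices}
The cluster tree is a complete binary tree with $N\ge2$ leaves, where $N$ is a power
of two. Each leaf holds $b$ consecutive indices, so $n=Nb$. We always assume
$1\le r\le b$. Let $I_\tau$ be the set of indices below a node $\tau$, and let
$H_\tau(A)$ be $A(I_\tau,:)$ with the columns in $I_\tau$ set to zero. The
\emph{Hankel blocks} of $A\in\C^{n\times n}$ are $H_\tau(A)$ and $H_\tau(A^*)$ for the
non-root nodes $\tau$. There are fewer than $4N$ of them, and their largest rank is
the \emph{HSS rank} of $A$.

We often use the banded matrix $Z$ defined as follows. Set $Z(i,i+b)=1$ if $i$ is
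among the first $r$ indices of one of the first $N-1$ leaves, and set all other
entries to zero. Then $\|Z\|=1$ and $Z$ has HSS rank $r$. Each of the first $N-1$ leaf
blocks $H_\tau(Z)$ has $r$ nonzero singular values, all equal to one.

\subsection{Background on Sketching Operators}
Let $d=\alpha m$, and split the columns into $\alpha$ chunks of length $m$. In the
\emph{block SJLT} \cite{kn}, each row has one uniformly placed random sign in each
chunk, and all choices are independent. This is the construction tested in
\cite{yaniv}. The \emph{sparse Gaussian} operator has the same pattern, with
independent standard normal values in place of the signs. We omit scalar
normalizations, which do not affect ranks.

For the \emph{SRHT}, let $\nu$ be the least power of two with $\nu\ge n$, and identify
$0,\dots,\nu-1$ with binary vectors. As in \cite{yaniv},
\[
R(j,l)=D_j(-1)^{\langle j,\mu_l\rangle},\qquad 0\le j<n,\quad l\in[d],
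\]
where the $D_j$ are random signs, the $\mu_l$ are uniform in $\{0,\dots,\nu-1\}$, and
all are independent.

\section{Rank Preservation and the Adaptive HSS Algorithm}\label{sec:stop}

\begin{definition}
The matrix $R$ \emph{captures} $A$ if $\rank(HR)=\rank H$ for every Hankel block $H$
of $A$. It \emph{misses $A$ at the leaf $\tau$} if
$\rank(H_\tau(A)R)<\rank H_\tau(A)$.
\end{definition}

If $A$ has HSS rank at most $r$, then a bound
$\|(I-P_{HR})H\|\le\gamma\,\sigma_{r+1}(H)$ with finite $\gamma$ holds for all Hankel
blocks exactly when $R$ captures $A$.

We recall the relevant steps of \cite[Algorithm 1]{yaniv}, applied to both $A$ and
$A^*$. It draws $d_0+\Delta d$ columns and visits the tree from the leaves upward. At
a node, it projects the last $\Delta d$ columns of the local sketch away from the
earlier ones, obtaining $\widehat S$. It accepts the sketch if $\widehat S$ is small,
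or if the triangular QR factor of $\widehat S$ has a diagonal entry below a positive
tolerance. It then fixes the basis of that node by an interpolative decomposition of
the local sketch. If neither test is met, it appends $\Delta d$ columns.

\begin{lemma}\label{lem:alg}
Let $A$ have HSS rank at most $r$.
\begin{enumerate}
\item[(a)] If $R$ captures $A$, then the construction from $R$ with exact
interpolative decompositions returns $A$.
\item[(b)] If $R$ misses $A$ at $\tau$ and the basis at $\tau$ is computed from
$H_\tau(A)R$, then the output $\widehat A$ has $\|A-\widehat A\|$ at least the
smallest nonzero singular value of $H_\tau(A)$.
\item[(c)] If $r<\Delta d\le b$, then the adaptive algorithm computes every leaf basis
from the first $d_0+\Delta d$ columns.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is the induction behind \cite{martinsson}. If the factorizations at the
children of $\tau$ are exact, so are the sibling blocks that the algorithm subtracts.
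The local sketch is then $H_\tau(\widetilde I,:)R$, where $\widetilde I$ consists of
the rows selected by the children, or of all rows at a leaf. The map $x\mapsto xR$ is
injective on the row space of $H_\tau$. Thus every linear relation among the rows of
the local sketch also holds in $H_\tau(\widetilde I,:)$, and the factorization at
$\tau$ is exact.

In (b), the basis has at most $\rank(H_\tau(A)R)$ columns. Hence
$\rank H_\tau(\widehat A)<\rank H_\tau(A)$, and the Eckart--Young theorem applies. In
(c), we have $\rank\widehat S\le r<\Delta d$ at every leaf, so the triangular factor
has a zero on its diagonal.
\end{proof}

In the examples of Theorems~\ref{thm:lower}, \ref{thm:sjlt} and~\ref{thm:srht}, the
nonzero singular values of the leaf blocks $H_\tau(A)$ are at least one. A miss
therefore causes an error of at least one.

\section{Bounds for General Sparse Sketching Operators}\label{sec:sparse}

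Our main lower bound assumes nothing about the values of the entries or their
dependence. It restricts only the number of nonzeros, which governs the cost of
forming $AR$.

\begin{theorem}\label{thm:lower}
Let $\alpha$ be an integer with $2\le\alpha<r$. Let $R\in\R^{n\times d}$ be a random
matrix that always has at most $\alpha n$ nonzero entries. If
\[
d<r\qquad\text{or}\qquad d\le c\,\alpha\,(Nr^{\alpha+1})^{1/\alpha^2},
\]
then there is a matrix $A\in\{0,1\}^{n\times n}$ of HSS rank at most $r$ that $R$
misses at some leaf with probability at least $0.9$.
\end{theorem}

Any $\alpha+1$ rows of $R$ supported in the same $\alpha$ columns are dependent. A
well-designed $R$ keeps such rows far apart. We therefore build a matrix whose leaf
blocks involve columns chosen at $\alpha+1$ different scales of the tree.

If $d<r$, the matrix $Z$ proves the theorem. Assume $d\ge r$, and set
\[
\theta=\frac1{2(\alpha+1)},\quad k=\Big\lfloor\frac r{\alpha+1}\Big\rfloor,\quad
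K=\Big(\frac{ed}\alpha\Big)^{\alpha},\quad \rho=\frac\theta{2K},\quad
p=\frac{\theta}{2^{\alpha+3}}.
\]
Then $k\ge\theta r$, $K\ge\binom d\alpha$ and $K\ge k^2$. In particular,
$k\rho\le k^2\rho\le1$. Let $B_0$ and $B$ be the least powers of two with
\begin{equation}\label{eq:B}
B_0\ge\frac{32}{k^2\theta\rho},\qquad B\ge\frac{4^\alpha}{k\rho}.
\end{equation}
Both right-hand sides exceed one, so rounding costs a factor of at most two. Since
$\theta^{-\alpha}\le C^{\alpha^2}$,
\[
\frac{6B_0B^{\alpha-1}}{\theta p}\le\frac{C^{\alpha^2}K^\alpha}{r^{\alpha+1}}
=\frac{(Ced/\alpha)^{\alpha^2}}{r^{\alpha+1}}\le N
\]
when the constant $c$ in the theorem is small enough. Therefore
\begin{equation}\label{eq:T}
T:=\frac N{2B_0B^{\alpha-1}}\ge\frac3{\theta p}.
\end{equation}

We single out $\alpha+1$ levels of the tree and call them \emph{stages}. Stage $0$ has
$T$ nodes, each with $B_0$ descendants at stage $1$. For $1\le\ell<\alpha$, each node
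at stage $\ell$ has $B_\ell:=B$ descendants at stage $\ell+1$. These descendants are
its \emph{successors}. Stage $\alpha$ consists of the parents of the leaves.

The random matrix $A$ is built as follows. At each node of stage $0$, a fair coin
declares either all left leaves or all right leaves below it to be \emph{sources}. The
remaining leaves are \emph{targets}. Each node $v$ at a stage then draws indices
$j_{v,1},\dots,j_{v,k}$ uniformly from the set $X_v$ of source indices below $v$. Given
the coins, all draws are independent. For each target leaf $\tau$, each
$0\le\ell\le\alpha$ and each $a\in[k]$, let row number $\ell k+a$ of $A(I_\tau,:)$ be
$e_{j_{v,a}}^T$, where $v$ is the ancestor of $\tau$ at stage $\ell$. These rows exist
because $(\alpha+1)k\le r\le b$. All other rows are zero.

The following lemma is proved in Appendix~\ref{app:chain}.

\begin{lemma}\label{lem:chain}
Fix a node $v_0$ at stage $0$ and its coin. Suppose that at least a fraction $\theta$
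of $X_{v_0}$ is colored, using at most $K$ colors. Then, with probability at least
$p$, some target leaf below $v_0$ has $\alpha+1$ distinct indices of one color among
the draws of its ancestors.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We first check the HSS rank. If $A(i,j)\ne0$, then $j$ was drawn at a node $v$ with
$i,j\in I_v$. If exactly one of $i,j$ lies in $I_u$, then $v$ is an ancestor of $u$.
Hence $A(I_u,I_u^c)$ and $A(I_u^c,I_u)$ each have at most $(\alpha+1)k\le r$ nonzero
columns.

For a target leaf $\tau$, let $J_\tau$ be the set of indices drawn by its ancestors.
These indices lie in source leaves, so the row space of $H_\tau(A)$ is spanned by the
$e_j^T$ with $j\in J_\tau$. Thus $R$ misses $A$ at $\tau$ exactly when the rows of
$R(J_\tau,:)$ are dependent. The matrix $H_\tau(A)^TH_\tau(A)$ is diagonal with integer
entries, so the nonzero singular values are at least one.

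Now fix a realization of $R$. At most $\alpha n/(\alpha+1)$ rows have more than
$\alpha$ nonzeros, so at least $2\theta n$ rows have at most $\alpha$. Color the index
of each such row by an $\alpha$-subset of $[d]$ containing its support. The $2T$
possible source sets at stage $0$ partition $[n]$ into equal parts. By averaging, at
least $2T\theta$ of them have a colored fraction of at least $\theta$. Each is selected
with probability $1/2$, and different nodes at stage $0$ are independent. By
Lemma~\ref{lem:chain} and \eqref{eq:T}, except with probability
$\exp(-T\theta p)\le e^{-3}$, some $J_\tau$ contains $\alpha+1$ indices of one color.
The corresponding rows of $R$ are dependent.

The distribution of $A$ does not depend on $R$. Averaging over $R$ therefore gives a
fixed $A$ that is missed with probability at least $1-e^{-3}>0.9$.
\end{proof}

The bound is attained by changing only the values in the SJLT. The proof combines the
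matching argument of \cite{ckl} with a count of the kind used in \cite{yeo}, keeping
track of the exact exponent.

\begin{theorem}\label{thm:upper}
Let $2\le\alpha<r$ and $\delta\in(0,1)$, and let $A$ have HSS rank at most $r$. A
sparse Gaussian operator with $d\ge15r$ and
$d\ge C\alpha(Nr^{\alpha+1}/\delta)^{1/\alpha^2}$ captures $A$ with probability at
least $1-\delta$.
\end{theorem}

\begin{proof}
Fix a Hankel block $H$, and let $I$ index a basis among its columns. Suppose that the
pattern of $R$ contains a matching of the rows $I$ into $[d]$. Setting the matched
entries to one and all others to zero makes $H(:,I)$ a submatrix of $HR$, up to the
order of its columns. So some minor of $HR$ of order $|I|$ is a nonzero polynomial in
the Gaussian values, and it is almost surely nonzero.

By Hall's theorem, a matching exists unless some $s$ rows in $I$ are supported in
$s-1$ columns. This forces $s\ge\alpha+1$. By the arithmetic--geometric mean inequality
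over the chunks, a row is supported in $s-1$ given columns with probability at most
$((s-1)/d)^\alpha$. The probability that there is no matching is thus at most
\[
\sum_{s=\alpha+1}^r\binom rs\binom d{s-1}\Big(\frac{s-1}d\Big)^{\alpha s}
\le\sum_{s=\alpha+1}^r\Big(\frac{e^2r}d\Big)^s\Big(\frac sd\Big)^{(\alpha-2)s+1}.
\]
Here $e^2r/d\le1/2$, and $(s/d)^s$ decreases for $s\le d/e$. Hence the sum is at most
\[
4\Big(\frac{e^2r}d\Big)^{\alpha+1}\Big(\frac{\alpha+1}d\Big)^{\alpha^2-\alpha-1}
\le r^{\alpha+1}\Big(\frac{C\alpha}d\Big)^{\alpha^2}.
\]
A union bound over the Hankel blocks finishes the proof.
\end{proof}

\begin{remark}\label{rem:stable}
For an arbitrary matrix $A$, the same operator gives
$\|(I-P_{HR})H\|\le n^{Cr}\sigma_{r+1}(H)$ for all Hankel blocks, with probability at
least $1-\delta-5/n$. The factor is polynomial in $n$ for fixed $r$.

To see this, let $V$ hold $r$ leading right singular vectors of $H$. By the
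Cauchy--Binet formula, some $I$ has $|\det V(I,:)|\ge n^{-r/2}$. Match this $I$ as
above, and let $f$ be the minor of $V^*R$ in the matched columns. It is affine in each
Gaussian value $g$, so $\Pr[|f|<t|\partial f/\partial g|]\le t$. Apply this
successively to the $r$ matched values, with $t=n^{-2}$. The last derivative has
modulus $|\det V(I,:)|$, so $|f|\ge n^{-5r/2}$ except with probability $r/n^2$. By
Markov's inequality, $\|R\|^2\le n^3$ except with probability $1/n$. Finally,
$\sigma_r(V^*R)\ge|f|/\|R\|^{r-1}$, and \cite[Theorem 9.1]{hmt} bounds the
range-finder factor by $(1+\|R\|^2/\sigma_r(V^*R)^2)^{1/2}$.
\end{remark}

\section{Bounds for SJLT Sketching}\label{sec:sjlt}

With signs as values, two rows of $R$ can already be dependent. A matching also no
longer guarantees a nonzero minor. The next lemma, proved in Appendix~\ref{app:sjlt},
bounds the probability of all dependences together by $r^2(C/m)^\alpha$. Up to the
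constant $C$, this is the expected number of pairs of equal rows among $r$ rows.

\begin{lemma}\label{lem:sjlt}
Let $R$ be a block SJLT with $\alpha\ge2$ and $d=\alpha m\ge10^4r$. For every fixed
complex matrix $H$ with $n$ columns and rank at most $r$,
\[
\Pr[\rank(HR)<\rank H]\le r^2(6000/m)^\alpha.
\]
\end{lemma}

\begin{theorem}\label{thm:sjlt}
Let $\alpha,r\ge2$ and $\delta\in(0,1)$, and let $R$ be a block SJLT.
\begin{enumerate}
\item[(a)] If $d\ge C\big(r+\alpha(Nr^2/\delta)^{1/\alpha}\big)$, then $R$ captures any
fixed matrix of HSS rank at most $r$ with probability at least $1-\delta$.
\item[(b)] The operator $R$ misses $Z$ at some leaf with probability at least
\begin{equation}\label{eq:Z}
1-\exp\Big(-\frac{(N-1)r(r-1)}{(2d/\alpha)^\alpha}\Big).
\end{equation}
It does so with probability at least $0.9$ if $d<r$ or
$d\le\frac17\alpha(Nr^2)^{1/\alpha}$.
\end{enumerate}
\end{theorem}

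\begin{proof}
Part (a) follows from Lemma~\ref{lem:sjlt} and a union bound.

For (b), the first $N-1$ leaf blocks of $Z$ select disjoint groups of $r$ rows of $R$.
Up to sign, each row is uniform among $L=(2m)^\alpha/2$ possibilities. A group contains
no repetition with probability at most $\exp(-r(r-1)/(2L))$, and a repetition causes a
miss. The groups are independent, which gives \eqref{eq:Z}. If
$d\le\frac17\alpha(Nr^2)^{1/\alpha}$, then $(2m)^\alpha\le\frac4{49}Nr^2$. Since
$(N-1)r(r-1)\ge Nr^2/4$, the fraction in \eqref{eq:Z} then exceeds $3$. If $d<r$, a
miss is certain.
\end{proof}

To compare the two operators, take $r=\lceil\log^2N\rceil$ and allow $Cr$ columns. The
SJLT then needs $\Theta(\log N/\log\log N)$ nonzeros per row, while the optimal
sparsity is $\Theta(\sqrt{\log N/\log\log N})$.

One might hope to compensate for the SJLT with a better stopping criterion, or by
reading more entries. The next theorem limits all such repairs.

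\begin{theorem}\label{thm:any}
Let $R$ be a random matrix that always has at most $K$ distinct rows, where
$N\ge800K^2$ and $n\ge800K^3$. Consider a randomized algorithm that receives $R$, $AR$
and $A^*R$, and adaptively reads at most $Q$ entries of $A$. Suppose that for each
$A\in\{0,\pm1\}^{n\times n}$ of HSS rank at most one, its output satisfies
$\|A-\widehat A\|<1/2$ with probability at least $1/2$. Then $Q\ge cn^2/K^4$.
\end{theorem}

\begin{proof}
Take the level of the tree with $T$ nodes, where $100K^2\le T<200K^2$. The children of
these nodes have $w=n/(2T)\ge2K$ indices each. Independently at each of the $T$ nodes,
with probability $1/2$, add to $A$ a term $(e_i-e_{i'})(e_j-e_{j'})^T$. Here $i\ne i'$
are uniform in the left child and $j\ne j'$ are uniform in the right child. The sum has
HSS rank at most one.

Fix $R$ and the coins of the algorithm. Call a term \emph{invisible} if
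$R(i,:)=R(i',:)$ and $R(j,:)=R(j',:)$. By convexity, each equality has probability at
least $(w/K-1)/(w-1)\ge1/(2K)$. So a term added at node $t$ is invisible with
probability $q_t\ge1/(4K^2)$.

Condition on all visible terms. They determine both sketches. By Hoeffding's
inequality, at least $T/4$ nodes have no visible term, except with probability
$e^{-T/8}$. These nodes independently contain an invisible term, with probabilities
$q_t/(1+q_t)\in[1/(8K^2),1/2]$. A given entry belongs to an invisible term with
conditional probability at most $4/w^2$.

Run the algorithm on the sum of the visible terms. Except with probability $4Q/w^2$,
none of the entries it reads belongs to an invisible term. In that case it produces the
same output on $A$. This output is within distance less than $1/2$ of at most one
integer matrix. When at least $T/4$ nodes have no visible term, that matrix has
conditional probability at most $\exp(-T/(32K^2))$. Therefore
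\[
\tfrac12\le e^{-T/8}+e^{-T/(32K^2)}+4Q/w^2\le0.05+4Q/w^2.\qedhere
\]
\end{proof}

The partially matrix-free construction reads $O(nb)$ entries. By
Theorem~\ref{thm:any}, every algorithm with this budget needs $K=\Omega(N^{1/4})$. For
the block SJLT we may take $K=(2d/\alpha)^\alpha$, so
$\alpha\log(2d/\alpha)\ge\frac14\log N-O(1)$ is necessary even at HSS rank one.

\section{Bounds for SRHT Sketching}\label{sec:srht}

\begin{theorem}\label{thm:srht}
Let $r\le b\le n^{1/4}$, let $n$ exceed an absolute constant, and let $R$ be an SRHT.
\begin{enumerate}
\item[(a)] If $d\ge C(r+\log n)\log n$, then $R$ captures any fixed matrix of HSS rank
at most $r$ with probability at least $1-12/n^2$.
\item[(b)] If $d\le c(r+\log n)\log n$, then there is a matrix of norm one and HSS rank
at most $r$ that $R$ misses at some leaf with probability at least $1-2n^{-1/16}$.
\end{enumerate}
\end{theorem}

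Part (a) is a direct consequence of Tropp's analysis \cite{tropp}, and we include it to
show that padding is harmless. Part (b) borrows two ideas. B{\l}asiok et al.\
\cite{blasiok} find indicators of binary subspaces in the kernel of a subsampled
Hadamard matrix. The event that the signs $D_j$ agree on such a subspace is used for
Johnson--Lindenstrauss lower bounds in \cite{bkw,fhl}. Here we fit polynomially many
pairwise independent copies of these events into one HSS matrix.

\begin{proof}
(a) Fix a Hankel block. Let $V$ be an orthonormal basis for the real and imaginary
parts of its rows, padded with zeros to length $\nu$. It has at most $2r$ columns. Let
$W$ be the orthogonal Hadamard matrix of order $\nu$, and let $D$ be the diagonal
matrix of signs, extended to order $\nu$. By \cite[Lemma 3.3]{tropp}, except with
probability $n^{-3}$, every row of $WDV$ has squared norm at most $\Lambda/\nu$, where
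\[
\Lambda=\big(\sqrt{2r}+\sqrt{8\log(\nu n^3)}\big)^2.
\]
The rank of the block is preserved if the sampled rows of $WDV$ span its row space.

Let $\kappa_l$ be the codimension of the span of the first $l$ samples. The squared
distances of all rows from this span sum to $\kappa_l$. Hence at least
$\kappa_l\nu/\Lambda$ rows lie outside it, and
$\E\kappa_{l+1}\le(1-1/\Lambda)\E\kappa_l$. For $d\ge4\Lambda\log n$ this gives
$\Pr[\kappa_d>0]\le2rn^{-4}\le2n^{-3}$. Now sum over fewer than $4n$ blocks.

(b) Let $T$ be the largest power of two with $T\le n^{1/4}$. Since
$N\ge n^{3/4}\ge2T$, the tree has a level of $T$ internal nodes. The right child of the
$t$th node has $n/(2T)\ge2T^2$ indices. It therefore contains an interval
$a_t+\{0,\dots,T^2-1\}$ with $T^2$ dividing $a_t$.

Choose a power of two $s$ as follows. If $r\ge\log_2T$, take $r/2<s\le r$. Otherwise
take $\frac18\log_2T<s\le\frac14\log_2T$. In both cases $2\le s\le T$, and
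$d\le\frac s4\log T$ if $c$ is small enough.

Identify $\{0,\dots,T^2-1\}$ with $\mathbb F_T^2$ as a vector space over $\mathbb F_2$.
Let $\lambda_1,\dots,\lambda_T$ list the field $\mathbb F_T$, and let
$F\subseteq\mathbb F_T$ be an $\mathbb F_2$-subspace with $s$ elements. The subspaces
$F_t=\{(x,\lambda_tx):x\in F\}$ intersect pairwise only in zero. Let $G_t$ be the event
that none of the functionals $\langle\cdot,\mu_l\rangle$ vanishes on all of $F_t$. A
uniform linear functional has independent restrictions to two such subspaces. So the
$G_t$ are pairwise independent, and
\[
\Pr[G_t]=(1-1/s)^d\ge e^{-2d/s}\ge T^{-1/2}.
\]
Put $J_t=a_t+F_t$. On $G_t$, every $l$ satisfies
\begin{equation}\label{eq:kernel}
\sum_{j\in J_t}D_jR(j,l)
=(-1)^{\langle a_t,\mu_l\rangle}\sum_{x\in F_t}(-1)^{\langle x,\mu_l\rangle}=0.
\end{equation}

If $r\ge\log_2T$, let the first $s$ rows of $A$ in the first leaf below node $t$ be the
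$e_j^T$ with $j\in J_t$. By \eqref{eq:kernel}, $R$ misses $A$ at this leaf on $G_t$.
Otherwise, let the first row in that leaf be $s^{-1/2}\sum_{j\in J_t}e_j^T$. A miss then
occurs if $G_t$ holds and $D_j=1$ for all $j\in J_t$. These events are again pairwise
independent, and each has probability at least $2^{-s}T^{-1/2}\ge T^{-3/4}$.

In both cases we set all other rows to zero. Then $A$ is block diagonal over the $T$
nodes, has norm one, and has HSS rank at most $r$. The expected number of our events
that occur is at least $T^{1/4}$. By Chebyshev's inequality, none occurs with
probability at most $T^{-1/4}\le2n^{-1/16}$.
\end{proof}

\section{Examples at the Default Parameters}\label{sec:examples}

The serial experiments in \cite{yaniv} use $d_0=128$, $\Delta d=64$ and $b=256$, so the
first sketch drawn by their Algorithm~1 has $192$ columns. The following figures are
evaluations of formulas for that algorithm as stated. They are not measurements of its
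implementation.

For the SJLT, take $Z$ with $r=63$ and apply Lemma~\ref{lem:alg} and \eqref{eq:Z}. With
$\alpha=2$ and $n=2^{14}$, the output has $\|Z-\widehat Z\|\ge\|Z\|$ with probability
above $0.998$. With the recommended $\alpha=4$ and $n=2^{24}$, the probability is above
$0.95$.

For the SRHT, take $Z$ with $r=64$ and $n=512$. As in the coupon collector example of
\cite{tropp}, the rank of the first leaf's sketch is the number of distinct residues of
the $\mu_l$ modulo $64$. The first $d_0$ columns have rank at least one. Hence
$\rank\widehat S\le63$, and the sketch is accepted at once. By negative association of
occupancy counts \cite{dr}, all residues occur with probability at most
$(1-(63/64)^{192})^{64}<0.05$. So the relative error is at least one with probability
above $0.95$, although $n$ is a power of two.

\section{Conclusions}\label{sec:conc}

For fixed $2\le\alpha<r$, preserving the ranks of all Hankel blocks takes
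$\Theta(N^{1/\alpha})$ columns with the block SJLT and $\Theta(N^{1/\alpha^2})$ columns
with the best operator of the same sparsity. At $\alpha=4$, replacing signs by Gaussian
values lowers the exponent from $1/4$ to $1/16$, and no oblivious design lowers it
further. For the SRHT with leaves of size at most $n^{1/4}$, the answer is
$\Theta((r+\log n)\log n)$ regardless of padding.

These are worst-case statements, and they are consistent with good performance on the
test problems of \cite{yaniv}. Apart from Remark~\ref{rem:stable}, our upper bounds
concern exact rank and do not control conditioning. Theorem~\ref{thm:lower} does not
cover products of sketching operators that have more than $\alpha n$ nonzeros in total
once multiplied out, or algorithms that enlarge a basis by reading entries of $A$.

\appendix

\section{Proof of Lemma~\ref{lem:chain}}\label{app:chain}

Let $f_v(\chi)$ be the fraction of $X_v$ that has color $\chi$. For a set $\Gamma$ of
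colors, put $f_v(\Gamma)=\sum_{\chi\in\Gamma}f_v(\chi)$. We expose the draws one stage
at a time. At stage $\ell$ we seek a node $v$ and a nonempty set $\Gamma$ such that:
\begin{enumerate}
\item[(i)] $f_v(\chi)\ge4^{-\ell}\rho$ for every $\chi\in\Gamma$;
\item[(ii)] for every $\chi\in\Gamma$, we have designated $\ell+1$ distinct indices of
color $\chi$, called \emph{used}, among the draws of $v$ and its ancestors;
\item[(iii)] if $\ell<\alpha$, then $kB_\ell f_v(\Gamma)\ge4$.
\end{enumerate}
At stage $\alpha$, property (ii) is the conclusion of the lemma.

\emph{Stage $0$.} Call a color \emph{frequent} if $f_{v_0}(\chi)\ge\rho$. The other
colors have total fraction at most $K\rho=\theta/2$, so the frequent ones have total
fraction at least $\theta/2$. Expose the $k$ draws of $v_0$ in order, and let $\Gamma$
be the set of frequent colors seen so far. Call a draw \emph{useful} if it enlarges
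$\Gamma$, or if $f_{v_0}(\Gamma)\ge\theta/4$ already holds.

Each draw is useful with conditional probability at least $\theta/4$. The number of
useful draws is thus at most $k$ and has mean at least $k\theta/4$. It is therefore at
least $k\theta/8$ with probability at least $\theta/8$. In that event,
\[
f_{v_0}(\Gamma)\ge\min(\theta/4,\;k\theta\rho/8)=k\theta\rho/8 .
\]
Properties (i) and (ii) hold by construction, and (iii) follows from \eqref{eq:B}.

\emph{From stage $\ell<\alpha$ to stage $\ell+1$.} Call $j\in X_v$ \emph{eligible} if
its color $\chi$ lies in $\Gamma$, it is not used, and the successor $u$ containing it
has $f_u(\chi)\ge f_v(\chi)/4$. The successors have equal size, so the last condition
excludes at most a quarter of the indices of color $\chi$ in $X_v$. Since $\alpha\ge2$,
we have $|X_v|\ge Bb$. By (i) and \eqref{eq:B}, the number of indices of color $\chi$ in
$X_v$ is at least
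\[
4^{-\ell}\rho Bb\ge4b/k\ge4\alpha .
\]
At most $\ell+1\le\alpha$ of them are used, which excludes at most another quarter. So
at least a fraction $f_v(\Gamma)/2$ of $X_v$ is eligible.

The successors of $v$ make $kB_\ell$ independent draws. Their probabilities of being
eligible sum to at least $kB_\ell f_v(\Gamma)/2\ge2$. With probability at least
$1-e^{-2}>1/2$, some successor $u$ draws an eligible index, say of color $\chi$. Declare
that index used, and pass to $u$ and $\{\chi\}$. Properties (i) and (ii) hold at stage
$\ell+1$. If $\ell+1<\alpha$, then $kBf_u(\chi)\ge4^{\alpha-\ell-1}\ge4$, which is
(iii).

All stages succeed with probability at least $2^{-\alpha}\theta/8=p$. \qed

\section{Proof of Lemma~\ref{lem:sjlt}}\label{app:sjlt}

We may assume that $\rank H=r$. Choose a basis of the row space of $H$ that equals the
identity in some set $I$ of $r$ columns. Then $HR$ has the same rank as
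\[
Y=R(I,:)+M\in\C^{r\times d},
\]
where $M$ depends only on the other rows of $R$. We condition on $M$.

For a nonempty $S\subseteq I$, let $E_S$ be the event that $y^TY=0$ for some $y$ with
support exactly $S$. If the rank drops, some $E_S$ occurs. Fix $S$, write $s=|S|$, and
define
\[
\mathcal K_j=\{y\in\C^S:\ y^TY(S,l)=0\text{ for all }l\le j\},\qquad
\mathcal K_0=\C^S .
\]
On $E_S$, one vector $y$ without zero entries belongs to every $\mathcal K_j$.

\subsection{Supports of Size at Most $m/300$}

\emph{Mark} column $j$ if $z^TM(S,j)\ne0$ for some $z\in\mathcal K_{j-1}$. The earlier
columns determine whether $j$ is marked. A marked column with $R(S,j)=0$ lowers the
dimension of $\mathcal K_j$, so there are at most $s$ such columns. Each chunk has at
most $s$ columns with $R(S,j)\ne0$. Hence each chunk has at most $2s$ marked columns.

Call $j$ a \emph{singleton} if $R(S,j)$ has exactly one nonzero entry. On $E_S$, every
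singleton is marked. Indeed, an unmarked column has $y^TM(S,j)=0$ and therefore
$y^TR(S,j)=0$. This is impossible for a singleton, because $y$ has no zero entries.

Now fix a chunk and condition on the earlier chunks. We bound the probability that all
its singletons are marked, by a finite form of predictable sampling \cite{kallenberg}.
Read the columns of $R(S,:)$ in this chunk in order. Move the marked ones to positions
$1,2,\dots$ and the unmarked ones to positions $m,m-1,\dots$. This map on the $(2m)^s$
equally likely configurations is injective: once the first $j-1$ original columns have
been recovered, we know whether column $j$ was marked, and hence where it was moved.

The probability is therefore at most the probability that all singletons lie in the
first $2s$ positions. In that event, at most $\lfloor s/2\rfloor$ other positions are
occupied. So the probability is at most
\[
\binom m{\lfloor s/2\rfloor}\Big(\frac{5s}{2m}\Big)^s\le
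\begin{cases}3/m,&s=1,\\ (34s/m)^{s/2},&s\ge2,\end{cases}
\]
where we used $\binom m{\lfloor s/2\rfloor}\le(2em/s)^{s/2}$. Multiplying over the
chunks shows that $\Pr[E_S]$ is at most the $\alpha$th power of this bound.

Sets of size one contribute at most $r(3/m)^\alpha$. With $x_s=34s/m$, sets of size
$s\ge2$ contribute at most
\[
t_s=\Big(\frac{er}s\Big)^sx_s^{\alpha s/2}
=\Big(\frac{34er}m\Big)^sx_s^{(\alpha-2)s/2}.
\]
For $s\le m/300$ we have $x_s\le e^{-2}$, so the derivative of $s\log x_s$ is at most
$-1$. Thus $x_s^s\le e^{-(s-2)}x_2^2$. Also $r/m\le\alpha/10^4$ and
$\alpha e^{-(\alpha-2)/2}\le2$. It follows that
\[
\frac{t_s}{t_2}\le\Big(\frac{34er}m\,e^{-(\alpha-2)/2}\Big)^{s-2}\le2^{-(s-2)} .
\]
The sizes $2\le s\le m/300$ therefore contribute at most
$2t_2\le4r^2(68/m)^\alpha$.

\subsection{Supports of Size Greater Than $m/300$}

Condition on the pattern of $R(S,:)$, and let $U$ be its number of nonzero columns.
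Expose the signs column by column. For a nonzero column $j$, put $\xi_j=1$ if
$\mathcal K_j\ne\mathcal K_{j-1}$, or if every vector in $\mathcal K_{j-1}$ has a zero
entry. Otherwise put $\xi_j=0$.

If $z\in\mathcal K_{j-1}$ has no zero entry, then flipping one sign in column $j$ changes
$z^TY(S,j)$. Hence $\xi_j=1$ with conditional probability at least $1/2$ in every case,
and $\E\,2^{-\sum\xi_j}\le(3/4)^U$. On $E_S$, each $\xi_j=1$ is a drop in dimension, so
$\sum\xi_j\le r$. Markov's inequality, followed by averaging over the pattern, gives
\[
\Pr[E_S]\le2^r\,\E(3/4)^U .
\]

In each chunk, each of the first $\lceil m/300\rceil$ rows of $S$ occupies a new column
with conditional probability at least $1/2$. Therefore $\E(3/4)^U\le(7/8)^{d/300}$. There
are at most $2^r$ sets $S$, and $d\ge10^4r$. Their total contribution is at most
\[
4^r(7/8)^{d/300}\le e^{-d/5000}=(e^{-m/5000})^\alpha\le(5000/m)^\alpha .
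\]

Adding the three contributions, we obtain
\[
r(3/m)^\alpha+4r^2(68/m)^\alpha+(5000/m)^\alpha\le r^2(6000/m)^\alpha ,
\]
which proves the lemma. \qed

\end{document}
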